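# Efficient Estimation in Partially Linear Single-Index Models for Longitudinal Data with Nearly Singular Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the parameters of a partially linear single-index model for $n$ subjects with boundedly many visits each. The link has Hölder smoothness $s\ge2$, and the covariates are bounded and have a smooth design. The within-subject covariances may be nearly singular: the average trace of their inverses may diverge at any rate $n^{o(1)}$. We prove a local minimax bound in which a ridge of size $n^{-2s/(2s+1)+o(1)}$ is added to every covariance. A three-stage estimator attains the bound without normality, provided the working covariances are relatively consistent and the ridged information satisfies a stability condition. For well-conditioned covariances this is the usual semiparametric bound. For continuous-time AR(1) errors at independent random times, with covariates that vary between visits, the optimal rate is $\sqrt{n\log n}$ and the exact minimax covariance is $1+1/(2s)$ times the usual bound. If the error increments also have exponential tails, this covariance is achieved without knowing $s$.

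**Keywords:** generalized estimating equation; local asymptotic minimax risk; longitudinal data; partially linear single-index models; semiparametric efficiency.

## 1 Introduction

Visits in a longitudinal study are often irregular, and two visits close in time have strongly correlated errors. Generalized estimating equations (GEE; Liang & Zeger, 1986) exploit this by giving large weight to the contrast between such visits. When the mean contains an unknown function, the same weight also magnifies the error made in estimating that function.

We examine this conflict in the partially linear single-index model

$$Y_{ij}=X_{ij}^T\beta+\phi(Z_{ij}^T\theta)+e_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m_i. \tag{1}$$

Efficient estimation in partially linear models for clustered data was developed by Wang et al. (2005), Huang et al. (2007) and Cheng et al. (2014). For model (1), Chen et al. (2015) analyzed a semiparametric GEE. Cai & Wang (2016, Theorems 1–3), the starting point of this paper, derived the information bound and showed that it is attained when the working covariance equals the true covariance $\Sigma_i$. Their theorems need the information per subject to have a finite limit. Later work allows estimated covariances and growing clusters (Cheng et al., 2016; Young & Shah, 2024) or develops empirical likelihood (Zhang et al., 2026), but keeps the weights bounded.

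Finite information fails in a standard setting. Take the continuous-time AR(1) covariance used in the simulations of Cai & Wang, and draw the visit times independently. A gap of length $\Delta$ then carries information of order $1/\Delta$, which has infinite mean. The limiting information bound is zero, so it gives neither a rate nor an optimal estimator.

In this paper we give an efficiency theory that covers both finite and slowly diverging information, under the regularity conditions of Appendix A. The bound is obtained by replacing $\Sigma_i$ with $\Sigma_i+\lambda I$, where $\lambda$ is roughly the squared minimax error for the link. In the AR(1) setting, each dyadic scale of gaps between $1$ and $1/n$ contributes equally to the usual information. For an $s$-smooth link and time-varying covariates, only the scales above $n^{-2s/(2s+1)}$ can be used. The usual bound therefore understates the minimax covariance by exactly the factor $1+1/(2s)$, which is $5/4$ for a twice differentiable link.

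Several of the ideas have precedents. Ritov & Bickel (1990) showed that information bounds can be unattainable. Golubev & Härdle (2000) studied the partially linear model, where the smoothness of the nuisance function enters the risk at second order; here it enters at first order. Gains from covariates that are rougher than the errors are known in spatial regression (Bolin & Wallin, 2024; Datta & Stein, 2025), where Gilbert et al. (2025) also use a working nugget. Our initial estimator is a median-of-means tournament (Lugosi & Mendelson, 2020; Lecué & Lerasle, 2020). Our final step is a sample-split one-step update (Bickel et al., 1993) with a projection correction in the spirit of Robins et al. (2008). To our knowledge, the ridged bound, its attainment and the exact constant are new.

Section 2 describes the estimator, Section 3 states the results, and Section 4 discusses their limits. The assumptions and proofs are in Appendices A–F.

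## 2 Methodology

We fix the scale of the index by writing $\theta=(1,\alpha^T)^T$. The parameter $\Theta=(\beta^T,\alpha^T)^T$ lies in a compact convex set $\Xi\subset\mathbb R^d$. Let $Z^-$ be $Z$ without its first coordinate, and put

$$\xi_{ij}=(X_{ij},Z_{ij}),\qquad U_{ij}=Z_{ij}^T\theta,\qquad D_{ij}=\{X_{ij}^T,\ \phi'(U_{ij})Z_{ij}^{-T}\}^T .$$

A single subscript $i$ stacks the visits of subject $i$ as rows. The mean function is $\mu(\xi)=X^T\beta+\phi(Z^T\theta)$, and $\|\cdot\|$ is the $L_2$ norm under the reference covariate law $\nu$ of Assumption 1.

All possible indices lie in a compact interval $\mathcal G$. For $s\ge1$, let $k$ be the largest integer strictly below $s$, and define on $\mathcal G$

$$\|g\|_{(s)}=\max_{l\le k}\|g^{(l)}\|_\infty+\sup_{u\ne u'}\frac{|g^{(k)}(u)-g^{(k)}(u')|}{|u-u'|^{s-k}} .$$

The pair $\vartheta=(\Theta,\phi)$ ranges over $\mathcal P=\Xi\times\Phi$, where $\Phi\subset\{\|\phi\|_{(s)}\le R\}$ and $s\ge2$.

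Let $\ell_n=n^{o(1)}$, with $\ell_n\ge\log n$, be a known upper bound for $n^{-1}\sum_i\operatorname{tr}\Sigma_i^{-1}$. Set

$$\rho_n=n^{-s/(2s+1)},\qquad a_n=\exp\{(\log n\,\log\ell_n)^{1/2}\},\qquad \lambda_n^{\pm}=\rho_n^2a_n^{\pm1}.$$

Then $a_n=n^{o(1)}$, and $a_n$ dominates every power of $\ell_n$. We write $x\lesssim y$ if $|x|\le C\ell_n^Cy$ for some constant $C$, with probability tending to one when the quantities are random. For positive definite matrices, $B_n\sim B_n'$ means that all eigenvalues of $B_n^{-1}B_n'$ tend to one, in probability if they are random.

The procedure is as follows.

1. Assign the subjects independently to pilot samples $\mathcal S_1$ and $\mathcal S_2$, with probability $1/\log n$ each, and otherwise to the main sample $\mathcal N$.

2. Let $\mathcal F$ be a smallest $\rho_n$-net, in the supremum norm, chosen from the mean functions with $\Theta\in\Xi$ and $\|\phi\|_{(s)}\le\ell_n$. Divide the first visits in $\mathcal S_1$ into $B$ equal blocks, discarding any remainder, where $B$ is the least odd integer above $8\log(n|\mathcal F|)$. Let $T(f,f')$ be the median of the block averages of $(Y-f)^2-(Y-f')^2$. Choose $\tilde\mu\in\mathcal F$ to minimize $\max_{f'\in\mathcal F}T(\tilde\mu,f')$. Its parameters $(\tilde\Theta,\tilde\phi)$ give $\tilde U_{ij}$, $\tilde D_{ij}$ and the residuals $\tilde e_{ij}=Y_{ij}-\tilde\mu(\xi_{ij})$.

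3. Obtain working covariances $V_i$ from the pilot data. Put $\lambda=\lambda_n^+$ and $W_i=(V_i+\lambda I)^{-1}$.

4. For each column of $\tilde D$, minimize
$$\sum_{i\in\mathcal N}\{\tilde D_i-g(\tilde U_i)\}^TW_i\{\tilde D_i-g(\tilde U_i)\}$$
over $\mathcal L=\{g:\|g\|_{(1)}\le\ell_n\}$. Call the vector of minimizers $\hat\psi$, and put $\hat A_{ij}=\tilde D_{ij}-\hat\psi(\tilde U_{ij})$.

5. Let $b_{ij}^T$ be row $j$ of $W_i\hat A_i$. Divide $\mathcal G$ into $K=\lceil(n\lambda)^{2/3}\rceil$ equal bins. Let $\bar b_{ij}$ be the average of $b$ over the visits in $\mathcal N$ whose $\tilde U$ is in the same bin as $\tilde U_{ij}$. With all sums taken over $\mathcal N$, define
$$\hat\Theta=\tilde\Theta+\Big\{\sum_{i,j}(b_{ij}-\bar b_{ij})\tilde D_{ij}^T\Big\}^{-1}\sum_{i,j}(b_{ij}-\bar b_{ij})\tilde e_{ij},\qquad \hat{\mathcal I}=\frac1n\sum_i\hat A_i^TW_i\hat A_i. \tag{2}$$

The three stages are the initial fit (Steps 1–2), the weights (Step 3) and the update (Steps 4–5).

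**Remark 1** The ridge controls the variance caused by the error in $\tilde\phi$. The centering in Step 5 controls the bias caused by that error. The centering is used because the weights can reduce the effective sample size in Step 4 to about $n\lambda$. Step 2 is chosen because it needs only second moments. Any initial estimator satisfying the conditions of Theorem 2 may replace it.

## 3 Theoretical properties

A limit is called uniform if it holds along every sequence of parameters and error laws that satisfies the assumptions with fixed constants.

### 3.1 Theory for semiparametric efficiency

For $\lambda\ge0$, define the matrix $\mathcal I_n(\lambda)$ by

$$v^T\mathcal I_n(\lambda)v=\inf_g\frac1n\sum_{i=1}^nE\big[\{D_iv-g(U_i)\}^T(\Sigma_i+\lambda I)^{-1}\{D_iv-g(U_i)\}\big]. \tag{3}$$

It decreases in $\lambda$. In our coordinates, the bound of Cai & Wang (2016, Theorem 1) is $\lim_n\mathcal I_n(0)^{-1}$.

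Fix $\vartheta_0=(\Theta_0,\phi_0)\in\mathcal P$ with $\Theta_0$ interior to $\Xi$, and let

$$\mathcal B_n=\{\vartheta:\ |\Theta-\Theta_0|\le n^{-2/5},\ \|\phi-\phi_0\|_\infty\le n^{-2/5},\ \|\phi-\phi_0\|_{(s)}\le1/\log n\}.$$

A loss is a bounded continuous function $L\ge0$ on $\mathbb R^d$ that is symmetric and has convex sublevel sets.

**THEOREM 1** *Suppose that Assumptions 1–5 hold and that the errors are Gaussian given the covariates. For every loss $L$ and all estimators $\check\Theta_n$, which may use the $\Sigma_i$ and the covariate law,*

$$\liminf_{n\to\infty}\ \sup_{\vartheta\in\mathcal B_n}E_\vartheta L\big[\{n\mathcal I_n(\lambda_n^-)\}^{1/2}(\check\Theta_n-\Theta)\big]\ \ge\ EL\{N(0,I)\},$$

*where $\mathcal I_n$ is evaluated at $\vartheta_0$.*

The proof is in Appendix C. The same bound holds for the worst case over any class of error laws that contains the Gaussian one.

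### 3.2 Theory for the parameter estimators

Hold the pilot data fixed. Let $\psi$ minimize, column by column, $\sum_{i\in\mathcal N}E[\{D_i-g(U_i)\}^TW_i\{D_i-g(U_i)\}]$. Put $A_{ij}=D_{ij}-\psi(U_{ij})$ and

$$\Omega_0=\frac1n\sum_{i\in\mathcal N}E(A_i^TW_iA_i),\qquad \Omega_1=\frac1n\sum_{i\in\mathcal N}E(A_i^TW_i\Sigma_iW_iA_i).$$

These matrices need not converge.

**THEOREM 2** *Suppose that Assumptions 1–5 hold. Let $\tilde\Theta\in\Xi$, $\tilde\phi$, $V_i$ and $\lambda$ be functions of the pilot data such that, with probability tending to one,*

$$c\Sigma_i\le V_i\le CI\ \text{ for all }i,\qquad n^{-1+c}\le\lambda\le a_n^2n^{-4/5},\qquad \|\tilde\phi\|_{(2)}\lesssim1,\qquad \|\tilde\mu-\mu\|^2\lesssim\lambda/a_n .$$

*The last three conditions hold for the choices in Steps 2 and 3. Then, uniformly over $\mathcal P$, $\hat{\mathcal I}\sim\Omega_0$ and*

$$\Omega_1^{-1/2}\Omega_0\,n^{1/2}(\hat\Theta-\Theta)\xrightarrow{D}N(0,I).$$

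The proof is in Appendix D. For efficiency we use the stability condition

$$\mathcal I_n(\lambda_n^-)\sim\mathcal I_n(2\lambda_n^+). \tag{4}$$

**THEOREM 3** *Suppose that Assumptions 1–5 hold and that $V_i\sim\Sigma_i$ uniformly in $i$.*

*(a) Along any sequence in $\mathcal P$ satisfying (4), the estimator of Section 2 has $\hat{\mathcal I}\sim\mathcal I_n(\lambda_n^-)$ and*
$$\{n\mathcal I_n(\lambda_n^-)\}^{1/2}(\hat\Theta-\Theta)\xrightarrow{D}N(0,I).$$

*(b) If (4) holds at $\vartheta_0$ and $\mathcal B_n\subset\mathcal P$ for large $n$, then $\hat\Theta$ attains equality in Theorem 1 for every loss. It does so uniformly over the error laws allowed by Assumption 2.*

*(c) Put $x_i=\operatorname{tr}\Sigma_i^{-1}$. If $\lim_{x\to\infty}\limsup_n n^{-1}\sum_ix_i1(x_i>x)=0$, then (4) holds and $\mathcal I_n(\lambda_n^-)\sim\mathcal I_n(0)$.*

The proof is in Appendix E. Part (c) includes covariances with eigenvalues bounded away from zero, for which $\hat\Theta$ attains the bound of Cai & Wang.

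### 3.3 Theory for autoregressive errors

Suppose now that the visit times $t_{ij}$ are independent draws from a density $f_T$, and that

$$\operatorname{cov}(e_{ij},e_{il})=\sigma(t_{ij})\sigma(t_{il})\gamma^{|t_{ij}-t_{il}|}. \tag{5}$$

Assumption 6 gives the details. We condition on the times and the $m_i$. In Step 3, we fit (5) by least squares to the products $\tilde e_{ij}\tilde e_{il}$, $i\in\mathcal S_2$, $1\le j,l\le m_i$, over the set $\mathcal C$ of Assumption 6.

Let $(\xi_1,\xi_2)$ be the covariates at two visits of one subject, and write $\nabla h=h(\xi_1)-h(\xi_2)$. Define $\kappa$ and the matrix $J$ by

$$\kappa=\frac{E\{m_1(m_1-1)\}}{2\log(1/\gamma)}\int_0^1\frac{f_T^2(t)}{\sigma^2(t)}\,dt,\qquad v^TJv=\inf_gE\big[\nabla\{D^Tv-g(U)\}\big]^2 .$$

We say that the covariates vary between visits if

$$\operatorname{var}h(\xi_1)\le CE(\nabla h)^2\quad\text{for all }h\in L_2(\nu). \tag{6}$$

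For example, independent visits satisfy (6), with $J=2E\operatorname{var}(D\mid U)$.

**THEOREM 4** *Suppose that Assumptions 1, 2 and 4–6 hold. For almost every sequence of visit times the following statements are true.*

*(a) Assumption 3 holds for large $n$ with $\ell_n=\log^3n$. The fitted covariances satisfy $V_i\sim\Sigma_i$ uniformly in $i$, and (4) holds uniformly over $\mathcal P$. Thus Theorem 3(a,b) applies.*

*(b) If (6) holds, then $J\ge cI$ and, uniformly over $\mathcal P$,*
$$\mathcal I_n(\lambda_n^-)\sim\frac{2s}{2s+1}\,\kappa J\log n .$$
*Consequently, at each $\vartheta\in\mathcal P$,*
$$(n\log n)^{1/2}(\hat\Theta-\Theta)\xrightarrow{D}N\Big\{0,\Big(1+\frac1{2s}\Big)(\kappa J)^{-1}\Big\},$$
*and no estimator improves on this limit in the sense of Theorem 1.*

*In contrast, under (6), $\mathcal I_n(0)\sim\kappa J\log n$ in probability over the visit times.*

The last statement shows that no estimator attains the covariance $\{n\mathcal I_n(0)\}^{-1}$ locally uniformly, even if the $\Sigma_i$ are known.

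The smoothness can be learned from the close visits. Fix $\bar s\ge2$. For each $s'\in[2,\bar s]$ of the form $2+k/\log n$, with $k$ an integer, compute $\tilde\mu_{s'}$ by Step 2. Let $\Delta_i$ be the shortest gap of subject $i$. Let $N(s')$ count the subjects in $\mathcal S_2$ with $m_i\ge2$ whose residuals across that gap differ by more than $\Delta_i^{1/2}\log^2n$. Use an initial estimator minimizing $N(s')$, fit (5) with the residuals of $\tilde\mu_2$, and take

$$\lambda=a_n\max\Big\{\min_{s'}N(s')/n,\ n^{-2\bar s/(2\bar s+1)}\Big\}. \tag{7}$$

**THEOREM 5** *Suppose that the conditions of Theorem 4(b) hold for an unknown $s\in[2,\bar s]$, and that*

$$P(|e_{ij}-e_{il}|>x|t_{ij}-t_{il}|^{1/2})\le Ce^{-x/C}\qquad(x>0).$$

*For almost every sequence of visit times, and uniformly over $\mathcal P$, the modified estimator satisfies*

$$(n\hat{\mathcal I})^{1/2}(\hat\Theta-\Theta)\xrightarrow{D}N(0,I),\qquad \hat{\mathcal I}\ge\{1-o_p(1)\}\frac{2s}{2s+1}\,\kappa J\log n .$$

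Wald regions based on $\hat{\mathcal I}$ therefore have uniform asymptotic coverage and adapt to $s$ with no loss in the constant. Theorems 4 and 5 are proved in Appendix F.

## 4 Concluding remarks

When the information per subject diverges slowly, the efficient weight is the inverse of the covariance plus a ridge set by the accuracy of the link. In the AR(1) setting of Theorem 4(b), the ridge changes the leading constant of the risk, and the loss cannot be avoided.

The results concern $\Theta$ only. They do not cover polynomial growth of $n^{-1}\sum_i\operatorname{tr}\Sigma_i^{-1}$. They are asymptotic, with logarithmic convergence in Section 3.3, and we have made no numerical study. Step 2 is not computationally efficient. A practical choice of tuning and the corresponding sharp theory for the link remain open.

## A Assumptions

The positive constants $c$ and $C$ do not depend on $n$, the subject, the visit or $\vartheta\in\mathcal P$. The covariate law does not depend on $\vartheta$.

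**ASSUMPTION 1** The subjects are independent, and the $m_i\le M$ are nonrandom. There is a compactly supported law $\nu$ with respect to which each $\xi_{ij}$ has a density between $c$ and $C$. For each $\Theta\in\Xi$, the index $U$ has Lebesgue density at most $C$ under $\nu$.

**ASSUMPTION 2** Given $\xi_i$, the error $e_i$ has mean zero and nonrandom positive definite covariance $\Sigma_i\le CI$. For a fixed function $\omega$ with $\omega(x)\to0$ as $x\to\infty$,
$$E\{|\Sigma_i^{-1/2}e_i|^21(|\Sigma_i^{-1/2}e_i|>x)\mid\xi_i\}\le\omega(x).$$

**ASSUMPTION 3** $n^{-1}\sum_i\operatorname{tr}\Sigma_i^{-1}\le\ell_n$, where $\log n\le\ell_n=n^{o(1)}$.

**ASSUMPTION 4** For $\vartheta\in\mathcal P$, let $p_{ij}$ be the density of $U_{ij}$ with respect to the law of $U$ under $\nu$. The functions $p_{ij}(u)$ and $E(D_{il}\mid U_{ij}=u)$ have versions with $\|\cdot\|_{(1)}\le C$. For $l\ne j$ and every $g$, the function $E\{g(U_{il})\mid U_{ij}=u\}$ has a version with $\|\cdot\|_{(1)}\le C\|g(U)\|$.

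**ASSUMPTION 5** For $\vartheta\in\mathcal P$, $\Theta'\in\Xi$, $v\in\mathbb R^d$ and every $g$,
$$\|\mu-X^T\beta'-g(Z^T\theta')\|\ge c|\Theta-\Theta'|,\qquad \|D^Tv-g(U)\|\ge c|v|.$$

**ASSUMPTION 6** The visit schedules are independent and identically distributed, with $P(m_1\ge2)>0$. Given $m_i$, the times are independent with a positive continuous density $f_T$ on $[0,1]$. Equation (5) holds with $(\sigma,\gamma)$ in the known set
$$\mathcal C=\{\sigma\ge c,\ \|\sigma\|_{(1)}\le C,\ c\le\gamma\le1-c\}.$$
Given the schedules, every pair $(\xi_{ij},\xi_{il})$ with $j\ne l$ has the same law, with marginals $\nu$, and the other assumptions hold conditionally.

Assumption 4 is the counterpart of the density and conditional mean conditions of Cai & Wang. Assumption 5 is a quantitative form of identifiability. We require $X$ to be bounded, which they do not, and we do not require the index density to be bounded below.

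As an example, let the covariates be independent across visits with law $\nu$. Let $Z$ be uniform on a ball centered at zero, let $X$ be bounded and independent of $Z$ with nonsingular covariance, and let $\Phi=\{\|\phi\|_{(s)}\le R,\ \phi'\ge c\}$. Assumptions 1 and 4 hold because the index density is bounded and $E(Z\mid U)$ is linear. Assumption 5 follows from
$$\operatorname{var}\{\phi(U)\mid Z^T\theta'\}\ge c^2\operatorname{var}(U\mid Z^T\theta'),\qquad E\operatorname{var}(Z^Tx\mid Z^T\theta')\propto\operatorname{dist}(x,\mathbb R\theta')^2 .$$
Condition (6) also holds. Moreover, $\mathcal B_n\subset\mathcal P$ for large $n$ whenever both inequalities defining $\Phi$ are strict at $\phi_0$.

## B Preliminary lemmas

Call $x_n$ *negligible* if $\ell_n^kx_n\to0$ in probability for every $k$. Negative powers of $n$ and of $a_n$ are negligible. By Markov's inequality, $E|x|\lesssim y$ implies $x\lesssim y$. Vector-valued functions are handled one coordinate at a time.

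Fix a set $\mathcal N$ of at least $n/2$ subjects, a number $0<\lambda\le1$, and nonrandom $V_i$ with $c\Sigma_i\le V_i\le CI$. With $W_i=(V_i+\lambda I)^{-1}$ and $w_i=\operatorname{tr}W_i$,

$$W_i\ge cI,\qquad W_i\Sigma_iW_i\le CW_i,\qquad w_i\le M/\lambda,\qquad c\le\bar w:=n^{-1}\sum_{i\in\mathcal N}w_i\le C\ell_n. \tag{8}$$

Define
$$\langle x,y\rangle_n=n^{-1}\sum_{i\in\mathcal N}x_i^TW_iy_i,\qquad (x,y)_n=n^{-1}\sum_{i\in\mathcal N}x_i^Ty_i,$$
with norms $\|\cdot\|_n$ and $|\cdot|_n$ and expectations $\langle x,y\rangle$ and $(x,y)$. We identify a function $h$ with the array $h(\xi_{ij})$. Assumption 1 and (8) give $c\|h\|^2\le\langle h,h\rangle\le C\bar w\|h\|^2$ and

$$E|\langle h_1,h_2\rangle_n|\lesssim\|h_1\|_\infty E_\nu|h_2|,\qquad \operatorname{var}\langle h_1,h_2\rangle_n\lesssim\frac{\|h_1\|_\infty^2\|h_2\|^2}{n\lambda}. \tag{9}$$

For $g\in\mathcal L$, write $g(u)=g(\min\mathcal G)+\int_{\mathcal G}g'(t)1(u>t)\,dt$ and apply (9) to the constant and to each indicator. For any fixed index $U'=Z^T\theta'$ this gives

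$$E\sup_{g\in\mathcal L}\big|\langle g(U'),h\rangle_n-\langle g(U'),h\rangle\big|\lesssim\|h\|(n\lambda)^{-1/2}. \tag{10}$$

**LEMMA 1** *The projection $\psi$ has a version with $\|\psi\|_{(1)}\le C\bar w^{1/2}$. Hence $\psi\in\mathcal L$ for large $n$, $\|A\|_\infty\lesssim1$, and $cI\le\Omega_0\le C\ell_nI$.*

*Proof.* The projection exists because the weighted norm is equivalent to $\|\cdot\|$. Its normal equation is the integral equation used by Wang et al. (2005) and Cai & Wang:

$$Q(u)\psi(u)=\frac1n\sum_{i,j}p_{ij}(u)\Big[\sum_lW_{i,jl}E(D_{il}\mid U_{ij}=u)-\sum_{l\ne j}W_{i,jl}E\{\psi(U_{il})\mid U_{ij}=u\}\Big],$$

where $Q=n^{-1}\sum_{i,j}W_{i,jj}p_{ij}$. After truncation we may take $p_{ij}\ge c$ on all of $\mathcal G$. Then $Q\ge c\bar w$ and $\|Q\|_{(1)}\le C\bar w$. By Assumption 4, the right side has $\|\cdot\|_{(1)}\le C\bar w\{1+\|\psi(U)\|\}$. Also $c\|\psi(U)\|^2\le\langle D,D\rangle\le C\bar w$. Dividing by $Q$ proves the first claim. The lower bound on $\Omega_0$ follows from Assumption 5, and the upper bound from $\Omega_0\le\langle D,D\rangle$. ∎

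**LEMMA 2** *Let $U'$ have a bounded density on $\mathcal G$. If $\|\delta\|_{(2)}\lesssim1$ and $\|\delta(U')\|\lesssim\varepsilon$, then $\|\delta'(U')\|\lesssim\varepsilon^{1/3}$.*

*Proof.* Let $H=\max(1,\|\delta\|_{(2)})$ and $0<t\le H$. Cover $\mathcal G$ by $O(H/t)$ intervals of length at most $t/(2H)$. On an interval meeting $\{|\delta'|>t\}$ we have $|\delta'|>t/2$ throughout, so the set $\{|\delta|\le y\}$ has length at most $4y/t$ there. Thus
$$P\{|\delta'(U')|>t\}\lesssim y/t^2+\varepsilon^2/y^2 .$$
Take $y=(\varepsilon t)^{2/3}$ and integrate the resulting bound $\varepsilon^{2/3}t^{-4/3}$ against $2t\,dt$ on $(0,H]$. ∎

**LEMMA 3** *The estimator in Step 2 satisfies $\|\tilde\mu-\mu\|\lesssim\rho_n$. The constants are uniform for $s$ in a bounded range.*

*Proof.* Approximate the link by Taylor polynomials on intervals of length $(\rho_n/\ell_n)^{1/s}$, and round the coefficients and $\Theta$. This gives $\log|\mathcal F|\lesssim\rho_n^{-1/s}=n\rho_n^2$. The block size $n_0$ therefore satisfies $1/n_0\lesssim\rho_n^2$.

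Choose $f^*\in\mathcal F$ with $\|f^*-\mu\|_\infty\le\rho_n$. A block average of $(Y-f)^2-(Y-f^*)^2$ has mean at least $c\|f-\mu\|^2-\rho_n^2$ and variance $\lesssim\rho_n^2\|f-f^*\|^2$. By Chebyshev's inequality, with probability at least $3/4$ it is at least $c\|f-\mu\|^2/2-H\rho_n^2$, where $H\lesssim1$ does not depend on $f$.

By Hoeffding's inequality and a union bound, the median $T(f,f^*)$ obeys this lower bound for all $f$, except with probability $|\mathcal F|e^{-B/8}\le1/n$. Since $T$ is antisymmetric, $\max_fT(f^*,f)\le H\rho_n^2$ on this event. Hence $T(\tilde\mu,f^*)\le H\rho_n^2$, and $c\|\tilde\mu-\mu\|^2/2\le2H\rho_n^2$. ∎

## C Proof of Theorem 1 on the information bound

Apply Appendix B at $\vartheta_0$, with all $n$ subjects, $V_i=\Sigma_i$ and $\lambda=\lambda_n^-$. Write $\mathcal I=\mathcal I_n(\lambda)=\Omega_0$.

**The prior.** Put $K=\lceil n^{1/(2s+1)}\rceil$ and $\tau=K^{-s}\ell_n^{-2}$. Let $\chi$ be smooth, with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and zero outside $[-1,1]$. Define
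$$\zeta(u)=\tau\sum_kz_k\chi(Ku-k),$$
where the $z_k$ are independent standard normals and $k$ runs over the $O(K)$ integers whose bumps meet $\mathcal G$.

Extend $\psi$ by constants and smooth it at bandwidth $h=n^{-1/(2s)}$. By Lemma 1, the result $\psi^\circ$ satisfies
$$\|\psi^\circ-\psi\|_\infty\lesssim h,\qquad \|\psi^\circ\|_{(1)}\lesssim1,\qquad \|\psi^\circ\|_{(s)}\lesssim h^{1-s}.$$
Fix $b>0$, draw $t\sim N\{0,b(n\mathcal I)^{-1}\}$ independently of $z$, and set
$$\Theta=\Theta_0+t,\qquad \phi=\phi_0-t^T\psi^\circ+\zeta .$$

With probability tending to one, $|t|\le\ell_nn^{-1/2}$ and $\max_k|z_k|\le2\sqrt{\log n}$. On this event,
$$\|t^T\psi^\circ\|_{(s)}\lesssim h,\qquad \|\zeta\|_{(s)}\le C\ell_n^{-3/2},\qquad \|\zeta\|_\infty=o(\rho_n),\qquad \|\zeta'\|_\infty\lesssim K^{1-s}.$$
Hence $\vartheta\in\mathcal B_n$ for large $n$. Taylor expansion gives, with $U$ the index at $\Theta_0$,
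$$\|\mu-\mu_0-A^Tt-\zeta(U)\|_\infty\lesssim n^{-1/2}(h+K^{1-s}).$$
By Assumption 3, deleting this remainder changes the Gaussian law of the data by Kullback–Leibler divergence $\lesssim h^2+K^{2-2s}\to0$.

Since $L$ is bounded, the maximum risk over $\mathcal B_n$ is at least the Bayes risk, less $o(1)$, in the stacked linear model
$$Y=\mu_0+At+\tau Gz+e .$$
Here $G$ has entries $\chi(KU_{ij}-k)$, and $e$ has block diagonal covariance $\Sigma$. The posterior of $t$ is Gaussian with precision $F+n\mathcal I/b$, where $F=A^T(\Sigma+\tau^2GG^T)^{-1}A$. Equivalently,

$$v^TFv=\min_y\big\{(Av-Gy)^T\Sigma^{-1}(Av-Gy)+|y|^2/\tau^2\big\}. \tag{11}$$

**The posterior precision.** We claim that $F\le\{1+o_p(1)\}n\mathcal I$. Call subject $i$ *precise* if $\Sigma_i$ has an eigenvalue below $\ell_n\lambda$. By Assumption 3, the precise subjects have $N\le Mn\ell_n^2\lambda$ visits in all. Therefore

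$$N/K\lesssim a_n^{-1},\qquad N/(n\tau^2)\lesssim a_n^{-1}. \tag{12}$$

Call one of these $N$ visits *isolated* if none of the others has its index within $2/K$ of it. A given visit of another subject is this close with probability $O(1/K)$. For a visit of the same subject the probability is $O(K^{-1/2})$, as follows by applying the last part of Assumption 4 to indicators of intervals of length $O(1/K)$. So each of the $N$ visits fails to be isolated with probability $\lesssim a_n^{-1}+K^{-1/2}$.

Let $|v|=1$. For each isolated visit, set $y_k=A_{ij}^Tv$ at the integer $k$ nearest to $KU_{ij}$. These integers are distinct. Set all other $y_k$ to zero. Then $Gy$ equals $Av$ at the isolated visits and vanishes at the other visits of precise subjects. We bound the parts of (11) at this $y$, uniformly in $v$.

- The penalty is $\lesssim N/\tau^2\lesssim n/a_n$.
- A precise subject contributes zero if all its visits are isolated, and $\lesssim\operatorname{tr}\Sigma_i^{-1}$ otherwise. The expected total is $\lesssim n(a_n^{-1}+K^{-1/2})$.
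- For any other subject, $|(Gy)_i|\lesssim1$. This vector vanishes unless one of its indices is within $2/K$ of one of the $N$ indices, an event of probability $O(N/K)$. Hence the sum of $(Gy)_i^T\Sigma_i^{-1}(Gy)_i$ over these subjects is $\lesssim n/a_n$.
- These other subjects also have $\Sigma_i^{-1}\le(1+\ell_n^{-1})W_i$. So the sum of $(A_iv)^T\Sigma_i^{-1}A_iv$ over them is at most $(1+\ell_n^{-1})n\|Av\|_n^2$. By (9), $\langle A,A\rangle_n-\mathcal I$ is negligible.

The triangle inequality and $\mathcal I\ge cI$ prove the claim.

**Conclusion.** For every $\eta>0$, the posterior covariance of $(n\mathcal I)^{1/2}t$ is at least $(1+\eta+1/b)^{-1}I$ with probability tending to one. Anderson's (1955) inequality states that $EL(Z+x)\ge EL(Z)$ for every centered Gaussian vector $Z$ and every $x$. Apply it first to the posterior, and then to remove the excess covariance. The Bayes risk is at least
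$$EL\{(1+\eta+1/b)^{-1/2}N(0,I)\}-o(1).$$
Let $\eta\to0$ and $b\to\infty$. ∎

## D Proof of Theorem 2 on parameter estimation

The assertion about Steps 2 and 3 follows from Lemma 3. Condition on the pilot data, on the event where the hypotheses hold and $|\mathcal N|\ge n/2$. Put $\varepsilon=(\lambda/a_n)^{1/2}$. Then
$$\varepsilon\le n^{-2/5+o(1)},\qquad K\le n^{2/15+o(1)},\qquad n\lambda\ge n^c .$$

Let $\delta=\phi-\tilde\phi$. Assumption 5 gives $|\tilde\Theta-\Theta|\lesssim\varepsilon$, and hence $\|\delta(\tilde U)\|\lesssim\varepsilon$. Lemma 2 gives $\|\delta'(\tilde U)\|\lesssim\varepsilon^{1/3}$. Expanding $\phi$ about $\tilde U$,
$$\tilde e=e+\tilde D(\Theta-\tilde\Theta)+\delta(\tilde U)+r,\qquad \|r\|\lesssim\varepsilon^{4/3}.$$
Let $P$ be averaging within bins, which is an orthogonal projection for $(\cdot,\cdot)_n$. By (2),

$$\hat H(\hat\Theta-\Theta)=(b-Pb,\ e+\delta(\tilde U)+r)_n,\qquad \hat H=(b-Pb,\tilde D)_n. \tag{13}$$

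Note that $(b,h)_n=\langle\hat A,h\rangle_n$ for every array $h$.

**Step (i): $\Lambda=\hat A-A$ has negligible norm $\|\Lambda\|_n$.** For all $g\in\mathcal L$ simultaneously,
$$|\tilde D-g(\tilde U)-A-(\psi-g)(U)|\lesssim|\delta'(\tilde U)|+\varepsilon .$$
The right side has $\|\cdot\|_n$ norm $\lesssim\varepsilon^{1/3}$, and so does any array it dominates, by the bound $x_i^TW_ix_i\le w_i|x_i|^2$. The arrays on the left have norm $\lesssim1$. Since $\psi\in\mathcal L$, the minimizing property of $\hat\psi$ yields
$$\|(\psi-\hat\psi)(U)\|_n^2\lesssim\varepsilon^{1/3}+|\langle A,(\psi-\hat\psi)(U)\rangle_n| .$$
We have $\langle A,g(U)\rangle=0$ for every $g$, so (10) bounds the last term by $\lesssim(n\lambda)^{-1/2}$. This proves the claim.

**Step (ii): $|Pb|_n$ is negligible.** Let $1_k$ indicate that $\tilde U$ is in bin $k$. Put $p_k=E_\nu1_k$ and $\hat p_k=(1_k,1_k)_n$, and discard the bins with $p_k=0$.

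With probability tending to one, $p_k\lesssim\hat p_k$ for all nonempty bins. If $p_k\ge(\log^2n)/n$, this follows from Chernoff's inequality applied to first visits. Otherwise it follows from $\hat p_k\ge1/n$. Therefore
$$|Pb|_n^2\lesssim\sum_k\langle A,1_k\rangle_n^2/p_k+\sum_k\langle\Lambda,1_k\rangle_n^2/p_k .$$

For the first sum, (9) gives $|\langle A,1_k\rangle|\lesssim p_k$. The indicators of bin $k$ at $\tilde U$ and at $U$ differ with probability $\lesssim\varepsilon$, and $A$ is orthogonal to the latter. So also $|\langle A,1_k\rangle|\lesssim\varepsilon$. Together with the variance bound in (9), the first sum is $\lesssim K\varepsilon+K/(n\lambda)$.

For the second sum, let $s_k$ and $t_k$ be $n^{-1}$ times the sums of $\Lambda_i^TW_i\Lambda_i$ and of $w_i$ over the subjects with a visit in bin $k$. Then
$$\langle\Lambda,1_k\rangle_n^2\le Ms_kt_k,\qquad s_k\lesssim t_k,\qquad \sum_ks_k\le M\|\Lambda\|_n^2,$$
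$$Et_k\lesssim p_k,\qquad \operatorname{var}t_k\lesssim p_k/(n\lambda).$$
The bins with $t_k\le2Et_k$ contribute $\lesssim\|\Lambda\|_n^2$. The others contribute $\lesssim\sum_k(t_k-Et_k)^2/p_k\lesssim K/(n\lambda)$. All these bounds are negligible.

**Step (iii): the error of the initial fit is negligible.** By (9) and Step (ii), $(b-Pb,r)_n\lesssim\varepsilon^{4/3}\le n^{-8/15+o(1)}$.

Let $\delta^\perp$ be the residual after projecting $\delta(\tilde U)$ on the $1_k$ in the inner product $(\cdot,\cdot)$. It is a function of $\tilde U$, with $\|\delta^\perp\|\lesssim\varepsilon$ and $\|\delta^\perp\|_\infty\lesssim1$. Since $b-Pb$ sums to zero in each bin,

$$(b-Pb,\delta(\tilde U))_n=\langle\hat A,\delta^\perp\rangle_n-(Pb,\delta^\perp)_n. \tag{14}$$

For the first term of (14), let $D^*$ be $D$ evaluated at $(\tilde\Theta,\phi)\in\mathcal P$. Then $\|\tilde D-D^*\|\lesssim\varepsilon^{1/3}$. By (9) and (10),
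$$|\langle\hat A,\delta^\perp\rangle_n|\lesssim\varepsilon(n\lambda)^{-1/2}+\varepsilon^{4/3}+\sup_{g\in\mathcal L}|\langle D^*-g(\tilde U),\delta^\perp\rangle| .$$
Apply Assumption 4 at $(\tilde\Theta,\phi)$. It gives $\langle D^*-g(\tilde U),\delta^\perp\rangle=(q_g(\tilde U),\delta^\perp)$, where
$$q_g(u)=\frac{\sum_{i,j,l}W_{i,jl}\,p_{ij}(u)\,E\{D^*_{il}-g(\tilde U_{il})\mid\tilde U_{ij}=u\}}{\sum_{i,j}p_{ij}(u)},\qquad \|q_g\|_{(1)}\lesssim1 .$$
The function $q_g$ is within $\lesssim1/K$ of a step function on the bins, and $\delta^\perp$ is orthogonal to such functions. The supremum is therefore $\lesssim\varepsilon/K$. Hence
$$n^{1/2}\langle\hat A,\delta^\perp\rangle_n\lesssim a_n^{-1/2}+n^{-1/30+o(1)}+(n\lambda)^{-1/6}.$$

The second term of (14) is $\sum_k(b,1_k)_n(\delta^\perp,1_k)_n/\hat p_k$, summed over nonempty bins. The bins with $p_k<n^{-3/4}$ contribute $\lesssim\sum_{p_k<n^{-3/4}}t_k\lesssim Kn^{-3/4}$. For the other bins, $(\delta^\perp,1_k)_n$ has mean zero and variance at most $C\|\delta^\perp1_k\|^2/n$. By the Cauchy–Schwarz inequality they contribute $\lesssim|Pb|_n\,\varepsilon n^{-1/8}$. Both bounds remain negligible after multiplication by $n^{1/2}$.

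**Step (iv): the limit.** The arrays $\Lambda$ and $Pb$ do not involve the errors in $\mathcal N$. Given the covariates,
$$n^{1/2}\{(b-Pb,e)_n-\langle A,e\rangle_n\}$$
is centered, with variance at most $C(\|\Lambda\|_n^2+|Pb|_n^2)$ by (8). It is therefore negligible.

Steps (i) and (ii), together with (9) and $\langle A,D\rangle=\Omega_0$, show that $\hat H-\Omega_0$ and $\hat{\mathcal I}-\Omega_0$ are negligible. By (13) and Lemma 1,
$$\Omega_0\,n^{1/2}(\hat\Theta-\Theta)=n^{-1/2}\sum_{i\in\mathcal N}A_i^TW_ie_i+\text{a negligible term}.$$

The sum has covariance $\Omega_1$. Assumption 5, (8) and Jensen's inequality give
$$\Omega_1\ge cn^{-1}\sum_{i\in\mathcal N}(\operatorname{tr}\Sigma_i^{-1})^{-1}I\ge c\ell_n^{-1}I,$$
so the remainder is still negligible after standardization. For a unit vector $v$, the standardized summands are $u_i^T\Sigma_i^{-1/2}e_i$, where $u_i=n^{-1/2}\Sigma_i^{1/2}W_iA_i\Omega_1^{-1/2}v$. They satisfy $\sum_iE|u_i|^2=1$ and $|u_i|^2\lesssim1/(n\lambda)$. Assumption 2 now gives Lindeberg's condition. All bounds are uniform in the pilot data on the conditioning event, which completes the proof. ∎

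## E Proof of Theorem 3 on semiparametric efficiency

Let $\mathcal I_{\mathcal N}(\lambda)$ be (3) with the sum restricted to $\mathcal N$. We first show that, for nonrandom $\lambda\in[n^{-1+c},1]$,

$$\mathcal I_{\mathcal N}(\lambda)\sim\mathcal I_n(\lambda). \tag{15}$$

In this paragraph, take $A$ and $W_i=(\Sigma_i+\lambda I)^{-1}$ from the full-sample problem, and let inner products sum over $\mathcal N$. Then
$$v^T\mathcal I_{\mathcal N}(\lambda)v=\langle Av,Av\rangle-\sup_g\frac{\langle Av,g(U)\rangle^2}{\langle g(U),g(U)\rangle}.$$
The nonnegative definite matrix $\mathcal I_n(\lambda)-\langle A,A\rangle$ has expectation $2\mathcal I_n(\lambda)/\log n$ over the random split, so $\langle A,A\rangle\sim\mathcal I_n(\lambda)$. Next put
$$q_i(u)=\sum_{j,l}W_{i,jl}\,p_{ij}(u)\,E(A_{il}\mid U_{ij}=u).$$
Then $|q_i|\lesssim w_i$, and $\sum_{i=1}^nq_i=0$ by the normal equation. The supremum above is at most $C|v|^2\|n^{-1}\sum_{i\in\mathcal N}q_i(U)\|^2$. Its expectation over the split is $\lesssim|v|^2/(n\lambda)$. This proves (15).

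(a) Return to the notation of Theorem 2. Since $V_i\sim\Sigma_i$ uniformly, we have $\Omega_0\sim\mathcal I_{\mathcal N}(\lambda)$ and
$$\Omega_1\sim\Omega_0-\lambda n^{-1}\sum_{i\in\mathcal N}E(A_i^TW_i^2A_i).$$
The inequality $\lambda W_i^2\le2\{W_i-(V_i+2\lambda I)^{-1}\}$ bounds the subtracted matrix by $2[\Omega_0-\{1-o_p(1)\}\mathcal I_{\mathcal N}(2\lambda)]$. Thus

$$\mathcal I_{\mathcal N}(2\lambda)\sim\mathcal I_{\mathcal N}(\lambda)\quad\Longrightarrow\quad\Omega_1\sim\Omega_0\sim\mathcal I_{\mathcal N}(\lambda). \tag{16}$$

This implication also holds when $\lambda$ depends on the pilot data. Part (a) follows from (4), (15), (16), monotonicity in $\lambda$ and Theorem 2.

(b) On $\mathcal B_n$, interpolation gives $\|\phi'-\phi_0'\|_\infty\le Cn^{-1/5}$. So $D$ and $U$ differ from their values at $\vartheta_0$ by $O(n^{-1/5})$. In (3), use the Lipschitz projection at either parameter as a competitor at the other. For $0<\lambda\le1$ this gives $\mathcal I_n(\lambda;\vartheta)-\mathcal I_n(\lambda;\vartheta_0)\lesssim n^{-1/5}$. Part (a) therefore applies along every sequence in $\mathcal B_n$, with the normalization at $\vartheta_0$. As $L$ is bounded and continuous, the maximum risk converges to $EL\{N(0,I)\}$.

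(c) Here $\bar w=O(1)$, so the full-sample residual $A$ at $\lambda=2\lambda_n^+$ is bounded by Lemma 1. Using its projection as a competitor at $\lambda=0$ gives
$$0\le\mathcal I_n(0)-\mathcal I_n(\lambda)\le Cn^{-1}\sum_i\min(x_i,\lambda x_i^2)\,I=o(1).$$
Since $\mathcal I_n(\lambda)\ge cI$, the claim follows. ∎

## F Proofs of Theorems 4 and 5 on autoregressive errors

**A matrix inequality.** Let $\nabla x$ be the difference of $x\in\mathbb R^{m_i}$ across the shortest gap $\Delta_i$, and put $\eta_i=\operatorname{var}(\nabla e_i)$. Let $\Delta_i'$ be the second shortest gap between consecutive visits. A gap that does not exist is set to one. If $m_i=1$, we set $\nabla x=0$ and $\eta_i=\infty$. We claim that, for $\lambda\ge0$,

$$0\le x^T(\Sigma_i+\lambda I)^{-1}x-\frac{(\nabla x)^2}{\eta_i+2\lambda}\le\frac{C|x|^2}{\Delta_i'}. \tag{17}$$

The left inequality is the Cauchy–Schwarz inequality. For the right one, order the times, and put $\sigma_j=\sigma(t_{ij})$ and $r_j=\gamma^{t_{i,j+1}-t_{ij}}$. The Markov factorization of (5) is

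$$y^T\Sigma_i^{-1}y=\frac{y_1^2}{\sigma_1^2}+\sum_j\frac{(y_{j+1}/\sigma_{j+1}-r_jy_j/\sigma_j)^2}{1-r_j^2}. \tag{18}$$

If the shortest gap begins at visit $j$, then $\eta_i=2\sigma_j^2\log(1/\gamma)\Delta_i+O(\Delta_i^2)$ and $c\Delta_i\le\eta_i\le C\Delta_i$. The corresponding term of (18) is $(\nabla y)^2/\eta_i+O(|y|^2)$. The other terms are at most $C|y|^2/\Delta_i'$. This proves (17) for $\lambda=0$, and also $\operatorname{tr}\Sigma_i^{-1}\le C/\Delta_i$.

For $\lambda>0$, use
$$x^T(\Sigma_i+\lambda I)^{-1}x=\min_y\{y^T\Sigma_i^{-1}y+|x-y|^2/\lambda\}.$$
Obtain $y$ from $x$ by moving the two closest coordinates toward their midpoint until $\nabla y=\eta_i\nabla x/(\eta_i+2\lambda)$. Then $|y|\le|x|$, and (17) follows.

**The gaps.** Two specified distinct pairs of visits are both within distance $x$ with probability $O(x^2)$. Hence $E(1/\Delta_i')<\infty$. By inclusion–exclusion over pairs and the expansion of $\eta_i$,
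$$P(\eta_i\le x)=\{\kappa+o(1)\}x\qquad(x\to0).$$
Define $H_n(\lambda)=n^{-1}\sum_i(\eta_i+2\lambda)^{-1}$. Its mean is $\{\kappa+o(1)\}\log(1/\lambda)$ as $\lambda\to0$, and its summands are at most $1/(2\lambda)$. Bernstein's inequality and the Borel–Cantelli lemma give

$$H_n(\lambda_n)/\log(1/\lambda_n)\to\kappa\quad\text{almost surely, whenever }n^{-1+c}\le\lambda_n\to0. \tag{19}$$

Also $H_n(0)/\log n\to\kappa$ in probability. Indeed, truncating $1/\eta_i$ at $n\log n$ changes the sum with probability $O(1/\log n)$. The truncated average has mean $\{\kappa+o(1)\}\log n$ and variance $O(\log n)$.

**Proof of Theorem 4(a).** Almost surely $1/\Delta_i\le i^2$ for large $i$, and
$$\sum_{i\ge2}\frac{E\min(1/\Delta_i,i^2)}{i\log^3i}<\infty .$$
Kronecker's lemma gives $\sum_{i\le n}1/\Delta_i=o(n\log^3n)$. This is Assumption 3.

Next consider the least squares criterion for $(\sigma,\gamma)$. After dropping the term free of these parameters, it is linear in the residual products. By Lemma 3, those differ on average by $o_p(1)$ from the uniformly integrable products $e_{ij}e_{il}$. The weak law of large numbers and compactness of $\mathcal C$ in the supremum norm give uniform convergence of the averaged criterion. Its limit is uniquely minimized at the truth because $f_T>0$. Hence $\|\hat\sigma-\sigma\|_\infty+|\hat\gamma-\gamma|\to0$ in probability.

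Each summand in (18) has the form $\{\alpha_j(y_{j+1}-y_j)+\beta_jy_j\}^2$, where
$$\alpha_j=\frac1{\sigma_{j+1}(1-r_j^2)^{1/2}},\qquad \beta_j=\frac{1/\sigma_{j+1}-r_j/\sigma_j}{(1-r_j^2)^{1/2}} .$$
Uniformly over the times, $\hat\alpha_j/\alpha_j\to1$. Both $\hat\beta_j$ and $\beta_j$ are at most a constant times the square root of the gap in absolute value, and $\hat\beta_j-\beta_j\to0$ uniformly over gaps bounded away from zero. So $\hat\beta_j-\beta_j\to0$ uniformly. Since $|y|^2\le Cy^T\Sigma_i^{-1}y$, it follows that $V_i\sim\Sigma_i$ uniformly in $i$.

It remains to prove (4). Write $Q_\lambda(h)=n^{-1}\sum_iE\{h_i^T(\Sigma_i+\lambda I)^{-1}h_i\}$, and put $\lambda_1=\lambda_n^-$, $\lambda_2=2\lambda_n^+$ and $y=\lambda_2^{1/2}$. If $\Delta_i\ge y$, then $(\Sigma_i+\lambda_1I)^{-1}\le(1+Cy)(\Sigma_i+\lambda_2I)^{-1}$. Applying (17) to the remaining subjects gives

$$Q_{\lambda_1}(h)-Q_{\lambda_2}(h)\le CyQ_{\lambda_2}(h)+\{H_n(\lambda_1)-H_n(\lambda_2)\}E(\nabla h)^2+\frac{C\|h\|^2}n\sum_i\frac{1(\Delta_i<y)}{\Delta_i'} .$$

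The last average tends to zero almost surely, by the strong law and $E(1/\Delta_i')<\infty$. By (19), $H_n(\lambda_1)/H_n(\lambda_2)\to1$. Moreover, $Q_{\lambda_2}(h)$ dominates both $H_n(\lambda_2)E(\nabla h)^2$ and $c\|h\|^2$. The right side is therefore $o(1)Q_{\lambda_2}(h)$, uniformly in $h$. Take $h=D^Tv-g(U)$ and minimize over $g$ to obtain (4). ∎

**Proof of Theorem 4(b).** By (17) and the strong law, almost surely for large $n$,
$$H_n(\lambda)E(\nabla h)^2\le Q_\lambda(h)\le H_n(\lambda)E(\nabla h)^2+C\|h\|^2$$
for all $h$ and $\lambda\ge0$. When $h=D^Tv-g(U)$, a constant can be absorbed in $g$ without changing $\nabla h$. So (6) allows us to assume $\|h\|^2\le CE(\nabla h)^2$. Assumption 5 then gives $J\ge cI$, and minimizing over $g$ gives

$$\mathcal I_n(\lambda)=H_n(\lambda)J+O(1) \tag{20}$$

uniformly in $\lambda\ge0$ and $\vartheta\in\mathcal P$. Finally, $\log(1/\lambda_n^-)/\log n\to2s/(2s+1)$. The assertions follow from (19), (20), the limit of $H_n(0)$, and Theorems 1 and 3. ∎

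**Proof of Theorem 5.** Put $r_{s'}=\mu-\tilde\mu_{s'}$, so that $\|r_{s'}\|_\infty\lesssim1$. By the tail condition, with probability tending to one, $|\nabla e_i|\le\frac12\Delta_i^{1/2}\log^2n$ for all $i$. On this event, $N(s')$ lies between the numbers of $i\in\mathcal S_2$ with
$$\{\nabla r_{s'}(\xi_i)\}^2>b\Delta_i,$$
for $b=\frac94\log^4n$ and for $b=\frac14\log^4n$.

Let $F(y)$ count the $i\in\mathcal S_2$ with $m_i\ge2$ and $\Delta_i<y$. For $y\le1$, the probability $P(m_i\ge2,\ \Delta_i<y)$ lies between $cy$ and $Cy$. Apply Chernoff's inequality at dyadic $y$, first to the times, with the Borel–Cantelli lemma, and then to the split. This gives
$$F(y)\lesssim ny+1,\qquad ny\lesssim F(y)+1$$
simultaneously for $0<y\lesssim1$.

Given the times, the split and the data in $\mathcal S_1$, each of the two counts is a sum of independent indicators with mean $EF\{(\nabla r_{s'})^2/b\}$. Chernoff's inequality and a union bound over the $O(\log n)$ values of $s'$ now give

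$$N(s')\lesssim nE(\nabla r_{s'})^2+1,\qquad nE(\nabla r_{s'})^2\lesssim N(s')+1. \tag{21}$$

The grid contains a point $s'\in[s-1/\log n,s]$. At this point, Lemma 3 gives $\|r_{s'}\|\lesssim\rho_n$. By (21), the ridge (7) satisfies
$$n^{-2\bar s/(2\bar s+1)}\le\lambda\lesssim a_n\rho_n^2 .$$
By (21) and (6), the selected initial estimator has $\operatorname{var}_\nu(\mu-\tilde\mu)\lesssim\lambda/a_n$. Adding a constant to $\tilde\phi$ does not change (2). We may therefore suppose that $\|\tilde\mu-\mu\|^2\lesssim\lambda/a_n$, and Theorem 2 applies.

For each fixed $x\in(0,1)$, equations (15), (19) and (20) give $\mathcal I_{\mathcal N}(n^{-x})\sim x\kappa J\log n$. By monotonicity, this holds uniformly for $x$ in compact subsets of $(0,1)$. Thus (16) applies at the random ridge, and
$$\hat{\mathcal I}\sim\Omega_0\sim\Omega_1\sim\kappa J\log(1/\lambda).$$
Since $\log(1/\lambda)\ge\{2s/(2s+1)-o(1)\}\log n$ with probability tending to one, both conclusions follow. ∎
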